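# Optimal Randomized Strategies in the Adversarial Example Game Are Uncomputable, Even for Linear Classifiers in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

A random mixture of classifiers can resist adversarial examples better than any single classifier, and the best mixture is the defender's side of a mixed Nash equilibrium. Several algorithms aim at this equilibrium, but little is known about the complexity of the problem itself. We study linear classifiers on a finite dataset in the plane, with the zero-one or the ramp loss. Under $\ell_\infty$ attacks, the best single classifier can be found in polynomial time. We prove that comparing the best risk of a mixture with a given rational number is undecidable, even for a fixed number of data points. Computing this risk to a given number of bits is EXP-hard under both $\ell_\infty$ and $\ell_2$ attacks, and EXP-complete for the ramp loss. For the ramp loss there is also a single dataset on which equilibria exist but no optimal mixture is computable. These results follow from one construction, which realizes systems of linear equations between marginals of unknown measures as planar datasets.

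## 1 Introduction

Adversarial training fits a classifier against an attacker who may move each input within a small ball (Madry et al. 2018). The resulting zero-sum game need not have an equilibrium in pure strategies, and the defender can gain by drawing its classifier at random (Pinot et al. 2020).

Meunier et al. (2021) showed that a Mixed Nash Equilibrium (MNE) exists under mild conditions, and gave algorithms for a finite list of classifiers. Xie et al. (2023) turned to continuously parameterized classifiers. Their algorithm FRAT discretizes a flow on probability measures whose duality gap at time $T$ is $\tilde O(1/T)$ for suitably chosen parameters. These works leave a basic question open. A finite zero-sum game is a linear program and can be solved exactly in polynomial time. Can the adversarial example game be solved exactly, or to high precision, at least for models whose deterministic adversarial training is easy?

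In this paper, we show that it cannot, already for linear classifiers in two dimensions. Our contributions are the following.

1. **The value is undecidable.** There are fixed constants $N_0$ and $v$ such that no algorithm decides, given $N_0$ labeled rational points in the plane, whether the value of the game under $\ell_\infty$ attacks is at most $v$ (Theorem 2).

2. **High precision takes exponential time.** Computing the value to $k$ bits is EXP-hard for both $\ell_\infty$ and $\ell_2$ attacks (Theorem 3). With no complexity assumption, this excludes running time polynomial in the input length and in $\log(1/\gamma)$, where $\gamma$ is the accuracy.

3. **Optimal strategies can be uncomputable.** For the ramp loss, one fixed dataset has no computable optimal mixture. When a finite optimal mixture exists, its size has no computable bound. For both losses, another fixed dataset forces excess risk $\Omega(m^{-2})$ on every mixture of $m$ models (Theorem 4).

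The mechanism is geometric. Take two examples with opposite labels whose attack squares share an edge. A mixture pays the least possible for this pair only if its average prediction is constant along that edge. The decision lines crossing the edge in one orientation must then have the same distribution of crossing heights as those crossing in the other. A dataset can thus impose equations between distributions, and such equations can simulate a Turing machine.

## 2 Related Works

**Randomized defenses and their complexity.** Perdomo and Singer (2019) showed that optimally attacking a mixture of linear classifiers is NP-hard. Marro and Lombardi (2023) showed that robust training of ReLU networks is $\Sigma_2^p$-hard. Both results let the dimension or the model grow, whereas our model has three parameters. On the statistical side, Montasser (2026) and Hanneke and Shaeiri (2026) showed that VC classes are robustly learnable with sample complexity linear in the VC dimension. To our knowledge, neither undecidability nor EXP-hardness was known for the adversarial example game.

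**Algorithms and lower bounds for zero-sum games.** Particle methods for MNE were analyzed by Domingo-Enrich et al. (2020). Exponential convergence is known locally, near sparse nondegenerate equilibria (Wang and Chizat 2022) or with entropy regularization (Seo et al. 2026). Langevin descent-ascent can oscillate globally (Mourrat and Pillaud-Vivien 2026). Our lower bounds do not depend on a choice of dynamics. Continuous games can require infinitely supported strategies (Gross 1957), and games whose payoff is an arbitrary circuit are EXP-complete (Feigenbaum, Koller, and Shor 1995; see also Fortnow et al. 2008). Here the payoff is fixed and only the data vary.

**Borrowed techniques.** Storing a tape in two Cantor-set coordinates is standard (Moore 1990; Koiran, Cosnard, and Garzon 1994). Copying numbers along lines through pivots is in the spirit of Mnëv (1988) and Abrahamsen, Adamaszek, and Miltzow (2018). Those constructions transmit numbers and lead to decidable problems, while ours transmits measures. Theorem 3 uses the refereed games of Feige and Kilian (1997) and the sequence form of Koller and Megiddo (1992) and von Stengel (1996).

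## 3 Problem Setting and Construction

### 3.1 Problem Setting

An instance is a dataset $\{(x_i,y_i)\}_{i=1}^N\subset\mathbb Q^2\times\{\pm1\}$ and a rational radius $\varepsilon$. Its bit length is $L$. The closed ball $\mathbb B_\varepsilon(x)$ is taken in $\ell_\infty$ unless we say otherwise.

A model is $\theta=(w,b)\in\Theta=[-1,1]^2\times\mathbb R$. Put $g_\theta(x)=\langle w,x\rangle+b$ and define the score $h_\theta=H\circ g_\theta$, where

$$H(t)=\mathbf 1[t\ge0]\quad\text{(zero-one)},\qquad H(t)=\min\{1,\max\{0,\tfrac{1+t}2\}\}\quad\text{(ramp)}.$$

The loss is $1-h_\theta(x)$ for label $+1$ and $h_\theta(x)$ for label $-1$. A mixture is a Borel probability measure $\mu$ on $\Theta$. With $f_\mu=\int h_\theta\,d\mu$, its robust risk and the value of the game are

$$R(\mu)=\frac1N\Big[\sum_{y_i=+1}\Big(1-\inf_{\mathbb B_\varepsilon(x_i)}f_\mu\Big)+\sum_{y_i=-1}\sup_{\mathbb B_\varepsilon(x_i)}f_\mu\Big],\qquad V=\inf_\mu R(\mu).$$

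The attacker gains nothing by randomizing against a fixed $\mu$. Hence $V$ is the inf-sup value of the fully randomized game of Xie et al. (2023). Appendix A gives the elementary upper bounds for this problem.

### 3.2 The Construction

We pass from a system of equations to a diagram of lines, and from the diagram to a dataset.

#### Marginal systems

Write $|\nu|$ for the mass of a measure. For a signed measure $\zeta$ on $\mathbb R$, let $\|\zeta\|$ be the supremum of $\int\varphi\,d\zeta$ over 1-Lipschitz functions $\varphi:\mathbb R\to[-1,1]$.

A *marginal system* has finitely many unknown finite nonnegative measures, each on $\mathbb R$ (*scalar*) or on $\mathbb R^2$ (*planar*). A *term* is the image $\phi_\#\nu$ of an unknown under a nonconstant real-valued affine map $\phi$ with rational coefficients and nonnegative linear part. Each of finitely many *equations* equates two finite, possibly empty, sums of terms. Terms of a scalar unknown may be repeated. Distinct occurrences of a planar unknown must have nonproportional linear parts.

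In an *$\eta$-solution*, the two sides of each equation differ by at most $\eta$ in $\|\cdot\|$. A *standard solution* is an exact solution, not identically zero, with all supports in $[0,1]$ or $[0,1]^2$. The *size* $M\ge2$ bounds the numbers of unknowns, equations and terms, and all numerators and denominators. Constants in $O(\cdot)$ are absolute.

#### The diagram

Write points of the plane as $(p,t)$. A diagram consists of lines $t=L_e(p)$ and marked points called *junctions* and *gates*. Slopes $m_e$ are taken from $\{\pm2k/(k^2-1):k=5,6,\dots\}$, so that $0<|m_e|<1/2$ and $\sqrt{1+m_e^2}$ is rational. The *sign* of line $e$ is $s_e=-\operatorname{sgn}m_e$.

An *offset* is an affine function $a(p)$, which describes a vertical displacement of a line. We write $a'$ for its slope and $a(z)$ for its value at the abscissa of a point $z$. Each line has four gates, and each gate $z$ carries a closed interval $J_z$ of length one. An offset is *admissible* for $e$ if $a(z)\in J_z$ at all four gates of $e$.

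A *family* assigns to each line $e$ a finite measure $\omega_e$ on its admissible offsets. Its *imbalance* at a junction $u$ is

$$\zeta_u=\sum_{e\ni u}s_e\,\big(a\mapsto a(u)\big)_\#\omega_e .$$

Given a marginal system and a small scale $\lambda>0$, we build a diagram in four steps. A *pivot of height $c$* is a junction at which we intend a line's offset to equal $c$.

1. **Unknowns and equations.** Each unknown gets a *main line*. These lines are parallel and have sign $+1$.
   - For a planar unknown, $(x,y)$ is encoded by $a(p)=\lambda((1-p)x+py)$. A term $c_0+c_1x+c_2y$ gets a junction, its *port*, at abscissa $c_2/(c_1+c_2)$.
   - For a scalar unknown, $x$ is encoded by $a(p)=\lambda px$. The line has a pivot of height $0$ at abscissa $0$, and its terms get ports at abscissae $1,2,\dots$.

   Each equation gets a junction, its *hub*, off the main lines.

2. **Connectors.** Join each port to the hub of its equation by a path of new lines, with a junction where consecutive lines meet. The signs along the path are $-,+$ for a term on the left side, and $-,+,-$ for a term on the right side. Each connector has a pivot. If its entry, exit and pivot have abscissae $p_1,p_2,p_0$, then every offset satisfies

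   $$a(p_2)=\alpha\,a(p_1)+(1-\alpha)\,a(p_0),\qquad\alpha=\frac{p_2-p_0}{p_1-p_0}.\tag{1}$$

   Choose the pivots and their heights so that the path for the term $\phi$ converts the value at the port into $\lambda\phi$.

3. **Pins.** For each pivot, of height $c$, add four *pin lines* of alternating signs. They form a cycle with new junctions $u_1,\dots,u_4$, and the $i$-th is traversed from $u_i$ to $u_{i+1}$, where $u_5=u_1$. The first also passes through the pivot, with sign opposite to that of the line being pinned.

4. **Gates.** Every line gets two *ordinary* gates, with interval $[-\frac12,\frac12]$, one on each side of all its junctions. A pin line also gets gates $z,z'$ with $J_z=[c-1,c]$ and $J_{z'}=[c,c+1]$. In the direction of traversal, one meets $z$, then $z'$, and then all junctions of the line. Every other line gets two more ordinary gates.

We require general position. The lines are distinct, the marked points are distinct, and each marked point lies only on the lines named for it. Three gates are collinear only if they belong to the same line. Gates have integer abscissae.

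#### The dataset

We treat the two norms together:

- for $\ell_\infty$, put $\varepsilon=3$, $\xi=0$ and $d_e=(1,s_e)$;
- for $\ell_2$, let $\varepsilon\ge3$ be any integer, and put $\xi=1/\varepsilon$ and $d_e=(|m_e|,s_e)/\sqrt{1+m_e^2}$.

Dilate the diagram by a large integer $\Lambda$. Each marked point contributes two examples.

- A junction $u$ contributes the points $\Lambda u\pm(\varepsilon,0)$ with labels $\pm1$.
- For a gate $z$ on line $e$, let $c_z$ be the midpoint of $J_z$ and put $x_z^\pm=\Lambda z+(0,c_z\pm s_e/2)$. The gate contributes the points $x_z^\pm\pm\varepsilon d_e$ with labels $\pm1$. Their balls contain $x_z^+$ and $x_z^-$ respectively.

A line $e$ and an offset $a$ define a model $\theta(e,a)$ by

$$g_{\theta(e,a)}(p,t)=s_e\big(t-\Lambda L_e(p/\Lambda)-a(p/\Lambda)\big).$$

Let $W$ be the number of lines. We choose $\Lambda$ so that the following hold for all $e$ and all admissible $a$.

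- **(C1)** $\Lambda\ge8\varepsilon^2(1+|a'|)$, and the first weight $|m_e|-s_ea'/\Lambda$ lies in $(0,1]$.
- **(C2)** If a marked point $z$ is not on $e$, then $h_{\theta(e,a)}$ is constant within $\ell_\infty$-distance $3\varepsilon$ of $\Lambda z$.
- **(C3)** No line passes within vertical distance $4W$ of three noncollinear dilated gates.

## 4 Analysis

This section states the results. Their proofs are in Appendix B.

### 4.1 Realization Analysis

The first lemma relates the diagram to the system.

**Lemma 1.** *The diagram and $\lambda$ can be constructed in polynomial time, with all numerators and denominators at most $M^{O(1)}$. Conditions (C1)–(C3) hold for some $\Lambda=\varepsilon^2M^{O(1)}$. Moreover, for some $B=M^{O(1)}$:*

*(a) A standard solution gives a nonzero family with zero imbalances, finitely supported if the solution is. Its offsets have absolute value at most $1/4$ at the gates of their line, and each pin line carries only the constant offset $c$.*

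*(b) Suppose a family has mass one and $\|\zeta_u\|\le\eta$ for all $u$. Decode the main lines by $(a(0),a(1))/\lambda$ for planar unknowns and by $a(1)/\lambda$ for scalar ones. The result is a $B\eta$-solution with coordinates in $[-B,B]$ and total mass in $[1/B-B\eta,1]$.*

The second lemma shows that the gates confine the defender to the models $\theta(e,a)$. Let $\kappa=1$ for the zero-one loss and $\kappa=1/2$ for the ramp loss, and put

$$G(\theta)=\sum_{\text{gates }z}\big(h_\theta(x_z^+)-h_\theta(x_z^-)\big).$$

**Lemma 2.** *Every $\theta$ has $G(\theta)\le4\kappa$. One can measurably assign to $\theta$ a line $e$ and an admissible offset $a$ such that*

$$|h_\theta-h_{\theta(e,a)}|\le M^{O(1)}\big(4\kappa-G(\theta)\big)$$

*within $\ell_\infty$-distance $3$ of every dilated junction. For the ramp loss, $G(\theta)=4\kappa$ implies $\theta=\theta(e,a)$.*

Together, the lemmas identify near-optimal mixtures with near-solutions.

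**Theorem 1 (Realization).** *Let $v=\frac12-\frac{4\kappa}N$. There is $B=M^{O(1)}$, independent of $\varepsilon$, such that the following hold for both losses and both norms.*

*(a) $V\ge v$. If the system has a standard solution, then $V\le v+\xi$. For the ramp loss and $\ell_\infty$, a finitely supported standard solution gives a finite optimal mixture.*

*(b) Suppose $R(\mu)\le v+\eta$ and $\eta+\xi\le1$, and put $\eta'=B\sqrt{\eta+\xi}$. Then the system has an $\eta'$-solution with coordinates in $[-B,B]$ and total mass in $[1/B-\eta',1]$. If $\mu$ is supported on $m$ models, this solution consists of at most $m$ atoms in total.*

*(c) For the ramp loss and $\ell_\infty$, all mixtures of risk $v$ are carried by a fixed finite union of disjoint compact rational polygons. Each unknown in (b) is then a rational affine image of the restriction of $\mu$ to one polygon.*

### 4.2 Complexity Analysis

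We now express computation as a marginal system. A *machine* has a finite state set $Q$ and two infinite binary stacks. An *instruction* pushes a specified bit $j$ onto one stack, pops a bit $k$ from the other, and enters a state depending on $k$. Each state has at most two instructions, and both are executed, on separate branches. The start state $q_0$ has an instruction and is never re-entered. A binary Turing machine is the case of at most one instruction per state, with the scanned symbol kept in the state.

Encode a stack $(b_1,b_2,\dots)$ by $\sum_ib_i5^{-i}$. These numbers form a Cantor set $C$, on which pushing $k$ is the map $F_k(x)=(k+x)/5$. The map $\pi(x,y)=x+2y$ is injective on $C^2$. We identify pairs of stacks with points of $\Omega=\pi(C^2)\subset[0,1]$.

For an instruction $\iota$ that pushes $j$ onto the first stack, put

$$\mathrm{in}_{\iota,k}(x,y)=\pi(x,F_k(y)),\qquad\mathrm{out}_{\iota,k}(x,y)=\pi(F_j(x),y).$$

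If it pushes onto the second stack, use $\pi(F_k(x),y)$ and $\pi(x,F_j(y))$ instead.

The *machine system* has scalar unknowns $\rho_q,\chi_0,\chi_1$, planar unknowns $\nu_{\iota,k}$, and equations

$$\rho_q=\sum_k(\mathrm{in}_{\iota,k})_\#\nu_{\iota,k}\qquad\text{for each instruction }\iota\text{ of each state }q,\tag{2}$$

$$4\rho_q=\sum_{(\iota,k)\text{ entering }q}(\mathrm{out}_{\iota,k})_\#\nu_{\iota,k}\qquad\text{for }q\ne q_0,\tag{3}$$

$$2(F_0)_\#\chi_0+2(F_1)_\#\chi_1=\chi_0+\chi_1+\sum_{\iota,k}\big(x_\#\nu_{\iota,k}+y_\#\nu_{\iota,k}\big).\tag{4}$$

Each planar unknown occurs with the four linear parts $(1,0)$, $(0,1)$, $(1,\frac25)$ and $(\frac15,2)$, so this is a marginal system. Equation (4) forces the planar unknowns onto $C^2$, where a single one-dimensional image determines them.

Let $P$ be the operator on measures on $Q\times\Omega$ that copies the mass at each configuration to each of its successors. For a finite measure $\sigma$ on start configurations, define $U^\sigma=\sum_{t\ge0}4^{-t}P^t\sigma$, and let $U^\sigma_q$ be its part in state $q$.

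**Lemma 3.** *For every $\sigma\ne0$, the machine system has a standard solution with $\rho_q=U_q^\sigma$. Conversely, take an $\eta$-solution with $\eta\le1$, total mass at most one, and coordinates in $[-B,B]$, where $B\ge|Q|$. Then there is $\sigma$ such that $\|\rho_q-U^\sigma_q\|=O(B^2\eta^{1/6})$ for all $q$, and the total mass is $O(|\sigma|+B^3\eta^{1/6})$.*

Combining Theorem 1 with Lemma 3 gives the main results.

**Theorem 2 (Undecidability).** *For each of the two losses, there are an integer $N_0$ and a rational $v$ such that the following problem is undecidable: given $N_0$ labeled rational points in the plane, with $\ell_\infty$ radius $3$, is $V\le v$? The problem is $\Pi^0_1$-complete.*

**Theorem 3 (High precision).** *Given a planar instance, a rational $v$ and an integer $k$ in unary, it is EXP-hard to distinguish $V\le v$ from $V\ge v+2^{-k}$. This holds for both losses and for both $\ell_\infty$ and $\ell_2$. For the ramp loss the problem is EXP-complete. In all four cases there is $c>0$ such that no deterministic algorithm computes $V$ within $2^{-k}$ in time $O(2^{(L+k)^c})$.*

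Call a mixture *computable* if some algorithm evaluates, to any requested precision, its integral against any given compactly supported continuous rational piecewise-linear function.

**Theorem 4 (Optimal strategies).** *Consider planar datasets with $\ell_\infty$ radius $3$.*

*(a) For the ramp loss, there is a dataset on which an MNE exists and no optimal mixture is computable.*

*(b) For the ramp loss, among datasets that have a finite optimal mixture, the size of the smallest one is not bounded by any computable function of $L$.*

*(c) There are a dataset and $c>0$ such that, for both losses and every $m$, each mixture of $m$ models has $R(\mu)\ge V+c/m^2$.*

Part (c) excludes geometric convergence of the risk, even with instance-dependent constants, for any method that holds polynomially many models in the iteration count. This includes FRAT.

Appending zero coordinates to the data does not change $V$. The hardness statements of Theorems 2 and 3 therefore hold in every dimension $d\ge2$.

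## 5 Conclusion

For linear classifiers in the plane, randomization turns a polynomial-time training problem into an undecidable one. Our lower bounds concern exact and high-precision solutions of worst-case instances. They are consistent with polynomial dependence on $1/\gamma$, which Proposition 1 attains for the ramp loss, and with the continuous-time rate that Xie et al. (2023) prove under smoothness assumptions. We have not determined whether the exact problem is undecidable for $\ell_2$ attacks.

## Appendix A: Existence and Approximation of Equilibria

**Proposition 1.** *In the plane:*

*(a) Under $\ell_\infty$ attacks, the best single model can be found in polynomial time.*

*(b) For the ramp loss and either norm, an MNE exists. A $\gamma$-optimal mixture and an estimate of $V$ within $\gamma$ can be computed in time polynomial in $L$ and $(1+\varepsilon)/\gamma$.*

*(c) For both losses, $V$ can be computed to any requested precision.*

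*Proof.* For $|b|\ge b_0$, where $b_0=2^{O(L)}$, the score is constant on all the balls. We may therefore restrict $\Theta$ to a compact box.

(a) The worst-case loss on example $i$ is determined by $y_ig_\theta(x_i)-\varepsilon\|w\|_1$. The risk is thus constant or affine on each face of an arrangement of $O(N)$ planes in $\mathbb R^3$. Enumerate these faces.

(b) The payoff is continuous on compact strategy sets, so Glicksberg's theorem gives an MNE. Scores are 1-Lipschitz in $x$, so restricting the attacker to a rational $\gamma$-net of each ball changes risks by at most $\gamma$. The planes $g_\theta(x)=\pm1$, for net points $x$, cut the box into polynomially many polytopes on which all net scores are affine. Each model can therefore be replaced by a mixture of vertices. This leaves a linear program of polynomial size.

(c) Only the zero-one loss remains. The sets $\{\theta:g_\theta(x)\ge0\}$ are halfspaces in $\mathbb R^3$. By the Vapnik–Chervonenkis theorem, every $f_\mu$ is uniformly within $\gamma$ of an average of $O(\gamma^{-2}\log(2/\gamma))$ scores. The infimum of the risk over such averages can be approximated by Tarski's decision procedure. ∎

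## Appendix B: Deferred Proofs

### B.1 Proof of Lemma 1

**Layout.** Take the main lines $t=-\frac5{12}p+j$ and the hubs $(0,-i)$, for $i,j\ge1$. The ports on each main line are distinct by the definition of a marginal system.

To join junctions $u$ and $u'$ by two lines of opposite signs, first draw a new line through $u$ that misses all other junctions. Then draw a new line through $u'$ that misses all other junctions and meets the first at a point on no other line. Since $u'$ is not on the first line, distinct slopes give distinct meeting points. Each choice thus excludes only polynomially many slopes. For a path of three lines, draw the first line, mark on it a new junction with integer abscissa lying on no other line, and continue from there. Draw all connectors in this way.

In (1), each gain $\alpha\notin\{0,1\}$ corresponds to exactly one pivot position, and distinct gains give distinct positions. Only the product of the gains on a path is prescribed. Choose all but the last gain among the integers, avoiding the polynomially many values that make a gain $0$ or $1$, or put a pivot on another line or junction. Give height zero to all but the last pivot, and use the last height to produce the constant term of $\lambda\phi$. Every height is $\lambda$ times a number independent of $\lambda$.

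For each pivot, draw the first pin line through it, missing all other junctions. Mark two new junctions on this line, off all other lines, and join them by a path of three lines. Finally, choose the gates one at a time. A new gate on $e$ must avoid the marked points, the other lines, and every line other than $e$ through two earlier gates.

Every coordinate arises from a bounded number of rational operations on the coefficients and on integers of size $M^{O(1)}$. This proves the bounds on time, numerators and denominators. In particular, all nonzero distances and determinants in the diagram are at least $M^{-O(1)}$. Admissible offsets have coefficients at most $M^{O(1)}$, so (C1)–(C3) hold for some $\Lambda=\varepsilon^2M^{O(1)}$. The two flanking gates also give

$$|a(u)|\le\tfrac12\quad\text{for each offset admissible for }e\text{ and each junction }u\in e.\tag{5}$$

**Part (a).** Put the encoded solution on the main lines. Propagate it along each path, using at each connector the unique offset with the given entry value and pivot height. On each pin line put the constant offset $c$, with the mass of the line being pinned. The hubs balance by the equations, and all other junctions balance by construction. These offsets are at most $\lambda M^{O(1)}$ at the gates, so a suitable $\lambda=M^{-O(1)}$ gives the bound $1/4$ and admissibility.

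**Part (b).** On a pin line, admissibility gives $a(z)\le c\le a(z')$. So $a$ is nondecreasing in the direction of traversal and takes the value $c$ between these gates. Test the four imbalances of a pin against the identity function, as (5) allows, and add:

$$\sum_{i=1}^4\int\big(a(u_{i+1})-a(u_i)\big)\,d\omega_i\le4\eta.$$

All integrands are nonnegative, so $\int|a'|\,d\omega_1\le M^{O(1)}\eta$. At the pivot $u$ this gives $\int|a(u)-c|\,d\omega_1\le M^{O(1)}\eta$. Testing $\zeta_u$ against $|\cdot-c|$ transfers this bound to the line being pinned.

By (1), the exit measure of each connector is within $M^{O(1)}\eta$ of the intended affine image of its entry measure. Likewise, each port measure of a scalar main line is that close to the intended image of the decoded unknown. Compose along the paths, each of at most three connectors, use the imbalance bound at each hub, and rescale by $1/\lambda$. Every equation then holds up to $M^{O(1)}\eta$.

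Testing against constants shows that the mass of each line is within $O(\eta)$ of the mass of some main line. The masses sum to one, which gives the mass bound. The support bound follows from admissibility. ∎

### B.2 Proof of Lemma 2

Call a gate *active* if its summand in $G$ is nonzero. Each summand is at most $\kappa$. For the ramp loss it is at most $|w_2|/2$, so $|w_2|\le1/(2W)$ implies $G\le2\kappa$.

In every other case, an active gate $z$ forces the line $g_\theta=0$ to pass within vertical distance $4W$ of $\Lambda z$. For the zero-one loss this holds because the line meets the segment $[x_z^-,x_z^+]$. For the ramp loss it holds because $|g_\theta|\le3/2$ at the midpoint of that segment. By (C3) and general position, either at most two gates are active or all active gates belong to one line. Hence $G\le4\kappa$.

Let $\Delta=4\kappa-G(\theta)$. If $\Delta\ge1/4$, any fixed admissible pair $(e,a)$ will do. Otherwise the active gates belong to one line $e$, and each of its four summands is at least $\kappa-\Delta>0$. So $\beta=s_ew_2\in(0,1]$, and $g_\theta=\beta g_{\theta(e,a)}$ for a unique affine $a$. At a gate $z$ of $e$,

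$$g_\theta(x_z^\pm)=\beta\big(s_e(c_z-a(z))\pm\tfrac12\big).$$

For the zero-one loss, a positive summand means $|a(z)-c_z|\le1/2$. So $a$ is admissible and the two scores coincide.

For the ramp loss, the summand is half the length of $[g_\theta(x_z^-),g_\theta(x_z^+)]\cap[-1,1]$. This length is at least $1-2\Delta$, so

$$\beta\ge1-2\Delta,\qquad|a(z)-c_z|\le\tfrac12+4\Delta.$$

This proves the claim for $\Delta=0$. In general, replacing $\beta$ by $1$ changes the score by at most $\Delta$ everywhere, and it remains to make $a$ admissible.

On a pin line, let $b_e$ be the affine function of slope $\pm1$ that increases in the direction of traversal and vanishes midway between $z$ and $z'$. For a suitable $\delta=M^{-O(1)}$, the offset $c+\delta b_e$ satisfies all four constraints with slack $M^{-O(1)}$. On other lines the zero offset does. A convex combination with this offset makes $a$ admissible and changes its coefficients by at most $M^{O(1)}\Delta$. Near the dilated junctions, the score changes by at most $M^{O(1)}\Delta$. ∎

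### B.3 Proof of Theorem 1

**The lower bound and part (b).** For a junction $u$, let $\alpha_u$ be the infimum of $f_\mu$ on its positive ball, and let $\alpha_u+\Delta_u$ be the supremum on its negative ball. Both balls contain $\Lambda u$, so $\Delta_u\ge0$. These two examples cost $1+\Delta_u$ together. The two examples of a gate cost at least $1-f_\mu(x_z^+)+f_\mu(x_z^-)$. Therefore

$$N\big(R(\mu)-v\big)\ge\int(4\kappa-G)\,d\mu+\sum_u\Delta_u.\tag{6}$$

By Lemma 2, $V\ge v$.

Now let $R(\mu)\le v+\eta$. Round each model by Lemma 2. This gives a family of mass one, whose average score $\tilde f$ is within $M^{O(1)}\eta$ of $f_\mu$ near each dilated junction. By (C2), there is a constant $k_u$ such that, for almost every $|t|\le\varepsilon$,

$$\tilde f(\Lambda u+(0,t))=k_u+\Phi_u(t),\qquad\Phi_u(t)=\int H(t-z)\,d\zeta_u(z).\tag{7}$$

The identity holds for every such $t$ if the loss is the ramp, or if the measures of $a(u)$ have no atoms.

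For $|t|\le3$, the points $\Lambda u+(\pm9\xi,t)$ lie in the positive and negative ball respectively. So $f_\mu\ge\alpha_u$ at the first point and $f_\mu\le\alpha_u+N\eta$ at the second. A horizontal shift by $9\xi$ changes $\tilde f$ by at most $9\xi$ in $L^1(dt)$, since rounded models have $|w_1|\le|w_2|$. It follows that

$$\int_{-3}^3|k_u+\Phi_u(t)-\alpha_u|\,dt\le M^{O(1)}(\eta+\xi).$$

By (5), $\Phi_u$ vanishes on $[-3,-2]$, which bounds $|k_u-\alpha_u|$. Thus $\int_{-3}^3|\Phi_u|\le\eta_1$, where $\eta_1=M^{O(1)}(\eta+\xi)$.

For smooth $\varphi$ supported in $(-1,1)$, integration by parts gives

$$\int\varphi\,d\zeta_u=-\int\varphi'(t)\Phi_u(t)\,dt\ \ \text{(zero-one)},\qquad\int\varphi\,d\zeta_u=2\int\varphi''(t)\Phi_u(t-1)\,dt\ \ \text{(ramp)}.$$

The second identity uses $2H(t-1-z)=(t-z)_+$ for $|t|\le1$ and $|z|\le1/2$.

For $0<r\le1$, a 1-Lipschitz function bounded by one is within $O(r)$ on $[-\frac12,\frac12]$ of such a $\varphi$ with $|\varphi'|,|\varphi''|=O(1/r)$. The total variation of $\zeta_u$ is at most one. Hence $\|\zeta_u\|=O(r+\eta_1/r)$, and optimizing $r$ gives $\|\zeta_u\|=O(\sqrt{\eta_1})$. Lemma 1(b) now proves (b). Neither rounding nor decoding splits an atom.

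**Part (c).** By (6) and Lemma 2, a mixture of risk $v$ is carried by the polygons $\{\theta(e,a):a\text{ admissible}\}$. They are disjoint because their models have different active gates. Decoding is affine on each of them.

**The upper bound in (a).** Normalize the family of Lemma 1(a) and view it as a mixture.

Near a junction, its average score is nondecreasing in the horizontal coordinate, by (C1) and (C2). For either norm, $\Delta_u$ is therefore at most the oscillation of the left side of (7) over $|t|\le\varepsilon$.

At a gate $z$ of $e$, models of other lines contribute the same constant on both balls. For a model $\theta(e,a)$ and a point $x$ of the positive ball,

$$g(x)\ge g(x_z^+)-\tfrac{\xi}4\min\{1,|a'|\},\tag{8}$$

and symmetrically on the negative ball. For $\ell_\infty$, this holds because $x_z^+$ is the minimizing corner. For $\ell_2$, the point $x_z^+$ minimizes the linear form with weights $(|m_e|,s_e)$. The correction to the first weight contributes at most $2\varepsilon|a'|/\Lambda$, and (C1) applies.

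For the ramp loss, all $\Delta_u$ vanish and every model in the mixture has $G=4\kappa$. By (8), its risk is at most $v+\xi$.

For the zero-one loss we must also remove ties. Draw $\delta$ independently, with $\log(1/\delta)$ uniform on $[T,2T]$. Replace the offset $c$ on each pin line by $c+\delta b_e$, with $b_e$ as in B.2. Replace every other offset $a$ by $a+\delta$.

For large $T$, the slack is at least $1/8$ at ordinary gates. It is at least $\delta/2$ at the remaining gates, where $|a'|=\delta$. By (8), each model classifies both balls of each of its four gates correctly.

Junctions that lie on no pin line stay exactly balanced. Every other junction compares equal multiples of the laws of $c+r\delta$ and $c+r'\delta$. Here $r,r'>0$ are fixed, because $b_e>0$ at all junctions of a pin line. These laws have no atoms, and their total variation distance is at most $|\log(r/r')|/T$. By (7), every $\Delta_u$ tends to zero as $T\to\infty$. So $V\le v$. ∎

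### B.4 Proof of Lemma 3

**Existence.** Since $P$ at most doubles mass, $|U^\sigma|\le2|\sigma|$, and $U^\sigma=\sigma+\frac14PU^\sigma$. Put $\rho_q=U^\sigma_q$. For an instruction $\iota$ of $q$, obtain $\nu_{\iota,k}$ by restricting $\rho_q$ to the stacks on which $\iota$ pops $k$, and deleting that bit. Then (2) and (3) hold.

Let $\bar\nu$ be the last sum in (4), and let $S$ be the shift on $C$. Put

$$\tau=\sum_{t\ge0}2^{-t}S^t_\#\bar\nu,\qquad\chi_k=\tfrac12S_\#\big(\tau|_{F_k(C)}\big).$$

Both sides of (4) then equal $\tau$.

**Stability.** Let $D(x)=\operatorname{dist}(x,C)$. We have $D\circ F_k\le D/5$, and $D\le B$ on $[-B,B]$. Testing (4) against $D$ gives

$$\tfrac35\int D\,d(\chi_0+\chi_1)+\sum_{\iota,k}\int\big(D(x)+D(y)\big)\,d\nu_{\iota,k}\le B\eta.$$

Move the mass of each $\nu_{\iota,k}$ to nearest points of $C^2$, and call the result $\nu'_{\iota,k}$. Define $\rho'_q$ from $\nu'$ by (3) for $q\ne q_0$. Define $\sigma=\rho'_{q_0}$ by (2) for one instruction of $q_0$. Then $\|\rho_q-\rho'_q\|=O(B\eta)$. Each residual

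$$r_\iota=\sum_k(\mathrm{in}_{\iota,k})_\#\nu'_{\iota,k}-\rho_q'$$

is supported on $\Omega$ and has norm $O(B\eta)$. If $P_\iota$ denotes the image under instruction $\iota$, then

$$\rho'=\sigma+\tfrac14P\rho'+\tfrac14\sum_\iota P_\iota r_\iota.\tag{9}$$

Partition configurations by the state and the first $s$ bits of both stacks. Let $|\cdot|_s$ be the sum of the absolute masses of the cells. Distinct cells of $\Omega$ are at distance at least $5^{-s}/4$. Any choice of signs on the cells therefore extends to an $O(5^s)$-Lipschitz function bounded by one, and $|r_\iota|_s=O(5^sB\eta)$.

One instruction consumes one bit. By (9), the difference $Z=\rho'-U^\sigma$ satisfies

$$|Z|_s\le\tfrac12|Z|_{s+1}+O(B^25^s\eta).$$

Its total variation is $O(1)$. Iterating from $s=T$ to $2T$ gives $|Z|_T=O(2^{-T}+B^225^T\eta)$. Cells of depth $T$ have diameter at most $5^{-T}$, so the same bound holds for each $\|Z_q\|$. Take the largest $T$ with $50^T\eta\le1$, or let $T\to\infty$ if $\eta=0$. Since $\log2/\log50>1/6$, the first bound follows.

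Testing (2) and (4) against constants bounds the total mass by $O(\sum_q|\rho_q|+B\eta)$. This gives the second bound. ∎

### B.5 Proof of Theorem 2

Fix a deterministic machine, with halting state $q_h$, whose halting problem on eventually zero stacks is $\Sigma^0_1$-complete. An input is a rational $z_0\in\Omega$. Add to the machine system the equations

$$\rho_{q_0}=\big(z\mapsto\tfrac{z+z_0}2\big)_\#\rho_{q_0},\qquad\rho_{q_h}=0.\tag{10}$$

The first says that $\rho_{q_0}$ is a multiple of $\delta_{z_0}$. The numbers of junctions and gates do not depend on $z_0$, so neither do $N$ and $v$.

If the machine never halts, Lemma 3 gives a standard solution. Then $V=v$ by Theorem 1(a).

Conversely, suppose $V=v$. Apply Theorem 1(b) with $\eta\to0$ and pass to a weak limit. This gives an exact solution of mass at least $1/B$. By Lemma 3, $\rho=U^\sigma$ for some $\sigma\ne0$. By (10), $\sigma$ is a multiple of $\delta_{z_0}$ and $U^\sigma_{q_h}=0$. So the machine never halts.

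Finally, $V>v$ is semidecidable by Proposition 1(c), so the problem lies in $\Pi^0_1$. ∎

### B.6 Proof of Theorem 3

We use the following theorem of Feige and Kilian (1997). For every language in EXP there is a probabilistic polynomial-time referee, with private coins, who exchanges private messages with two competing provers. On a yes-input, the first prover can force acceptance with probability at least $2/3$. On a no-input, the second can hold this probability to at most $1/3$.

**Lemma 4.** *For every language in EXP, a polynomial-time reduction produces integers $n,K$ in unary and a circuit $D:(\{0,1\}^n)^3\to\{-1,0,1\}$ with the following property. Put $A_{ji}=\sum_rD(i,j,r)$. On a yes-input, some probability vector $x$ has $Ax\ge0$. On a no-input, every probability vector has $\min_j(Ax)_j\le-2^{-K}$.*

*Proof.* Pad the protocol to $m$ rounds, each with an $m$-bit question and answer for each prover, and to $m$ coin tosses. Write $s$ and $t$ for histories of the first and second prover, $z$ for questions, and $a$ for answers. For complete histories, let $p(s,t)$ be the fraction of coin strings on which the referee, given the answers in $s$ and $t$, asks the questions in them and accepts.

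Take nonnegative variables $x_s$, and $u_{t,z}$ for incomplete $t$. Impose the following inequalities for all indices for which they make sense:

$$\sum_ax_{sza}\le x_s,\qquad u_{t,z}\le x_\emptyset,\qquad\sum_zu_{\emptyset,z}\ge\tfrac23x_\emptyset,$$

$$u_{t,z}\le\begin{cases}\sum_{z'}u_{tza,z'}&\text{if }tza\text{ is incomplete},\\ \sum_{s\text{ complete}}p(s,tza)\,x_s&\text{otherwise}.\end{cases}$$

For a strategy of the first prover, let $x_s$ be the product of its conditional answer probabilities along $s$. Define $u$ backwards as the minimum over $a$ of the last right-hand side. Each $u_{t,z}$ is a probability, and $\sum_zu_{\emptyset,z}$ is the acceptance probability against a best response. On a yes-input, normalizing gives a feasible probability vector.

Now suppose a probability vector violates each inequality by at most $\eta$. Every variable is at most $x_\emptyset+m\eta$. So for $\eta\le2^{-cm^2}$, with $c$ a large constant, we have $x_\emptyset\ge2^{-O(m^2)}$. Rescale to $x_\emptyset=1$, which makes the violations at most $\eta'=2^{O(m^2)}\eta$.

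Let the first prover answer $a$ with probability proportional to $x_{sza}$, and arbitrarily if these all vanish. Let $x'$ be the vector of this strategy. Forward induction gives $x_s\le x'_s+m\eta'$. Backward induction then shows that the strategy forces acceptance with probability at least $2/3-2^{O(m^2)}\eta$. For large $c$, this is impossible on a no-input.

Pad the index sets to $\{0,1\}^n$, constraining unused variables to be at most zero, and multiply all inequalities by $3\cdot2^m$. Each coefficient is now a signed count of strings satisfying a polynomial-time predicate, as required. ∎

*Proof of Theorem 3.* Build a machine that reads $i$ from the top of its second stack, branches over all $(j,r)$, and evaluates $D(i,j,r)$. It then zeroes the cells it used, leaves $j$ on top of the second stack, and stops in state $q_+$, $q_-$ or $q_\circ$ according to the result.

With polynomially many states, the machine can record the head position and a program counter, and evaluate the circuit gate by gate. It can thus ignore all initial contents except $i$, and stop after the same polynomial number $T$ of steps on every branch.

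Add to its system a scalar unknown $\tau$ and the equation $\rho_{q_+}=\rho_{q_-}+\tau$. The size $M$ is polynomial. Let $\Omega_j\subset\Omega$ be the set where the second stack begins with $j$. For any $\sigma$, with $x_i=\sigma(\Omega_i)$,

$$U^\sigma_{q_+}(\Omega_j)-U^\sigma_{q_-}(\Omega_j)=4^{-T}(Ax)_j.\tag{11}$$

On a yes-input, let $\sigma$ put mass $x_i$ on the stacks that contain $i$ and are otherwise zero. The final stacks then depend only on $j$. By (11), $\tau=U^\sigma_{q_+}-U^\sigma_{q_-}$ is a nonnegative measure. So there is a standard solution, and $V\le v+\xi$.

On a no-input, suppose $R(\mu)\le v+\eta$ with $\eta+\xi$ small. Theorem 1(b) and Lemma 3 give $\sigma$ and $\tau\ge0$ with

$$\|U^\sigma_{q_+}-U^\sigma_{q_-}-\tau\|\le\eta_2,\qquad|\sigma|\ge M^{-O(1)}-\eta_2,\qquad\eta_2=M^{O(1)}(\eta+\xi)^{1/12}.$$

For the mass bound we also used that $|\tau|\le|\rho_{q_+}|$ up to the error in the added equation.

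Test against a $[0,1]$-valued $O(5^n)$-Lipschitz extension of the indicator of $\Omega_j$. By (11), $(Ax)_j\ge-O(4^T5^n\eta_2)$ for every $j$. But Lemma 4 gives some $j$ with $(Ax)_j\le-2^{-K}|\sigma|$. Hence $\eta+\xi\ge2^{-k}$ for a polynomially bounded $k$ that does not depend on $\varepsilon$.

For $\ell_\infty$ this proves hardness. For $\ell_2$, take $\varepsilon=2^{k+2}$. Yes-inputs then have $V\le v+2^{-k-2}$, and no-inputs have $V\ge v+3\cdot2^{-k-2}$.

Membership in EXP for the ramp loss is Proposition 1(b). The running-time lower bound follows from the deterministic time hierarchy theorem. ∎

### B.7 Proof of Theorem 4

**(a)** Take Kleene's pair of disjoint computably enumerable sets $S_0,S_1\subset\mathbb N$ that no computable set separates. Consider a deterministic machine that treats its initial second stack as a sequence $(b_n)$. It enumerates both sets, and halts on finding $n\in S_i$ with $b_n\ne i$. To do so, it keeps a block-coded work area between two markers. It extends this area to the left by overwriting, and obtains further bits $b_n$ by advancing the right marker.

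Add $\rho_{q_h}=0$ to its system. The indicator sequence of $S_1$ gives a standard solution, so $V=v$. An MNE exists by Proposition 1(b).

By Theorem 1(b) and Lemma 3, any optimal mixture decodes to a measure $\sigma\ne0$ under which the machine almost surely never halts. Thus $\sigma(b_n=1)$ equals $0$ for $n\in S_0$ and $|\sigma|$ for $n\in S_1$.

The indicator of $\{b_n=1\}\subset\Omega$ has a continuous rational piecewise-linear extension, computable from $n$. By Theorem 1(c), $\sigma(b_n=1)$ is then the integral against $\mu$ of a test function of the kind in the definition of computability. If $\mu$ were computable, approximating these integrals and comparing with a fixed rational near $|\sigma|/2$ would separate $S_0$ from $S_1$. This is a contradiction.

**(b)** Use the system of B.5 without the equation $\rho_{q_h}=0$. Suppose the machine halts after $T$ steps. The solution in B.4 is finitely supported, because all stacks are eventually zero. So a finite optimal mixture exists.

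Every optimal mixture decodes to a solution in which $\rho$ is a positive multiple of $U^{\delta_{z_0}}$. This measure has $T+1$ atoms, so the mixture has at least $T+1$ models. A computable bound on the smallest size would bound $T$ and decide the halting problem.

**(c)** Take the single equation

$$2\nu=(x/2)_\#\nu+((x+1)/2)_\#\nu.$$

Lebesgue measure on $[0,1]$ solves it, so $V=v$. Let a mixture of $m$ models have risk $v+\eta$. We may assume $\eta\le1/(4B^4)$, since otherwise the claim holds with $c\le1/(4B^4)$. Theorem 1(b) gives a $B\sqrt\eta$-solution $\nu$ with at most $m$ atoms and $|\nu|\ge1/(2B)$.

Put $\mathcal T\varphi(x)=\frac12\big(\varphi(x/2)+\varphi((x+1)/2)\big)$. Testing the equation against $\varphi-\varphi(0)$ gives

$$\Big|\int(\varphi-\mathcal T\varphi)\,d\nu\Big|\le\operatorname{Lip}(\varphi)\,B^2\sqrt\eta.$$

The operator $\mathcal T$ halves Lipschitz constants, and $\mathcal T^j\varphi\to\int_0^1\varphi$ uniformly on $[-B,B]$. Summing over $j$ gives, for 1-Lipschitz $\varphi$,

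$$\Big|\int\varphi\,d\nu-|\nu|\int_0^1\varphi\Big|\le2B^2\sqrt\eta.$$

Let $\varphi$ be the distance to the support of $\nu$. Then $\int\varphi\,d\nu=0$ and $\int_0^1\varphi\ge1/(4m)$. Therefore $\eta\ge1/(256B^6m^2)$. ∎
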